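# Hyperparameter-Free Private Linear Classification and the Price of Many Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Benchmarks of private convex optimization indicate that linear classifiers can be trained well without tuning, and that privacy costs more when there are many classes. We study both effects for $k$-class linear models with a normalized joint feature map, $n$ examples, and $(\epsilon,\delta)$-differential privacy with $\epsilon\le 1$.**

**First, one noisy support vector machine with data-independent parameters has expected test error at most $H+O(\sqrt{H\Delta}+\Delta+1/n)$. Here $H$ is the hinge loss of an arbitrary comparator $u$, and $\Delta=\|u\|^2\sqrt{\log(nk)\log(2/\delta)}/(n\epsilon)$. Second, on a worst-case feature map, no private learner improves the excess over $H$ by more than a constant factor. This holds when $\delta\le n^{-2}$, $k\ge 1/\delta$, $H\le 1/2$, $\Delta\le 1$, and $n$ and the norm bound exceed absolute constants. Privacy therefore forces a factor $\sqrt{\log k}$ that non-private learning avoids. The proof combines fingerprinting with Gaussian isoperimetry. It also yields a class with countably many labels that can be learned online with two mistakes but cannot be learned privately. So the equivalence of online and private learnability fails for unbounded label sets.**

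## I. Introduction

Differential privacy (DP) [1] limits what a released model reveals about any one training example. For convex models, its cost is usually stated as excess surrogate loss, with parameters chosen using knowledge of the optimum. A practitioner usually cares about classification error and has no such knowledge. This paper studies the error that can be achieved without tuning, and how it depends on the number of classes.

### A. Tuning and Multi-class Problems

Iyengar et al. [2] introduced Approximate Minima Perturbation (AMP), a form of objective perturbation [3], [4] that works with any solver. Their evaluation raises two questions.

The first concerns tuning. Their utility analysis chooses the regularization from the norm of the unknown minimizer. Yet a data-independent choice was almost as accurate as a grid search, even in high dimension. Can one fixed choice be right for every distribution?

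The second concerns classes. Their models did worse on multi-class data, where the privacy budget was divided among one-vs-all classifiers. Without privacy, the perceptron's guarantee does not depend on the number of classes, even when they are exponentially many sequences or trees [5]. How much dependence does privacy force?

### B. Our Approach

For the upper bound, we count support vectors instead of bounding the surrogate loss. Their number satisfies the perceptron inequality against every comparator at once, with the regularization strength in place of the squared radius of the data. It then suffices to regularize just enough that the output noise is smaller than the margin.

For the lower bound, a learner may output any classifier, so it need not provide an estimate of the model that could be traced to its inputs. However, an accurate $k$-class classifier describes a region of measure about $1/k$ that captures a fresh example. Gaussian isoperimetry forces the corresponding likelihood ratio to have a large gradient. Privacy forces the same gradient to be small.

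### C. Main Contributions

- **A guarantee without tuning.** For $\epsilon\le1$, one private algorithm competes with the hinge loss of every linear model, in any dimension (Theorems 1 and 2). The utility bound also covers hyperparameter-free AMP with the Huber SVM loss.
- **The optimal rate for many classes.** For $\delta\le n^{-2}$ and $k\ge1/\delta$, in the parameter range of Theorem 3, this guarantee is optimal up to a constant factor on a worst-case feature map. The lower bound covers improper and computationally unbounded learners.
- **Online learnability does not imply private learnability.** The two are equivalent for binary classes [6]. Theorem 4 gives a counterexample with countably many labels and Littlestone dimension at most two.

## II. Related Work

**Perturbation methods.** Redberg et al. [9] repaired and sharpened the privacy analysis of AMP for generalized linear models. Watkins and Arora [10] analyze gradient descent on the perturbed objective. Jain and Thakurta [11] gave dimension-independent surrogate risk bounds. Our optimal algorithm is classical output perturbation [3], [8] for the multi-class SVM [7]. Park et al. [12] also use a joint SVM to avoid splitting the budget. What we add is the fixed choice of regularization and its analysis.

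**Margin guarantees.** For binary data with known margin $1/B$, Nguyen et al. [13] obtain error $\tilde O(B^2/(n\epsilon))$. Bassily et al. [14] give an efficient learner whose error is the hinge loss plus $\tilde O(B/\sqrt{n\epsilon})$. They also give an inefficient learner that competes with the margin error. Wang et al. [15] adapt to an unknown margin in the presence of outliers. These works use random projections, and they either take the margin as input or select it privately. Our upper bound combines the usual perceptron argument [16] with a leave-one-out argument of the kind used in [17].

**Online and private learning.** The equivalence in [6] extends to finitely many labels [18]. Sivakumar et al. [19] bound the private sample complexity by a polynomial in the Littlestone dimension and $\log k$. Theorem 4 shows that a power of $\log k$ is necessary. Fioravanti et al. [20] proved that private learnability implies online learnability for arbitrary label sets, and Theorem 4 refutes the converse. A separation was known for the different task of list learning [21]. We make our class total by using labels that name the concept, as in [22].

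**Lower-bound techniques.** We build on fingerprinting [23], [24] and its score formulation [25]. Peter et al. [26] treat weakly accurate estimators by padding and permuting. Our use of isoperimetry resembles the use of log-Sobolev inequalities in Bayesian Cramér–Rao bounds [27]. The repetition of examples to gain a factor $\sqrt{\log(1/\delta)}$ is due to Steinke and Ullman [28]. Our hard examples have the form of fuzzy commitments [29]. Proposition 1 is a standard packing argument [30].

## III. Preliminaries

Logarithms are natural, $\odot$ is the coordinatewise product, and $\mu$ is the standard Gaussian measure on $\mathbb R^d$.

**Definition 1.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$$
for all events $E$ and all datasets $D,D'$ that differ in one entry.

A *learner* maps $n$ examples from $\mathcal X\times[k]$, where $k\ge2$, to a classifier $h:\mathcal X\to[k]$. Randomized classifiers are covered by including their coins in the output. The examples are drawn independently from a distribution $P$, and $\operatorname{err}(h)=\Pr_{(x,y)\sim P}[h(x)\ne y]$.

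A *feature map* is a function $\phi:\mathcal X\times[k]\to\mathbb R^p$ with $\|\phi(x,c)-\phi(x,c')\|\le1$ for all $x,c,c'$. A model $\theta$ predicts $\arg\max_c\langle\theta,\phi(x,c)\rangle$. The normalization can be enforced by rescaling each $\phi(x,\cdot)$, which changes no prediction. For $z=(x,y)$, define the margin and the hinge loss by
$$\operatorname{mar}(\theta;z)=\min_{c\ne y}\langle\theta,\phi(x,y)-\phi(x,c)\rangle,\qquad H(\theta)=\mathbb E_{z\sim P}\,(1-\operatorname{mar}(\theta;z))_+ .$$

For $\|x\|\le1$, binary classification corresponds to $\phi(x,\pm1)=\pm x/2$. The model with one weight vector per class corresponds to $\phi(x,c)=x\otimes e_c/\sqrt2$. In structured prediction, classes share weights and $k$ can far exceed $n$.

We use the following standard facts.

**Fact 1** (see [31])**.** For $\epsilon\in(0,1]$, two Gaussians with covariance $\sigma^2I$ and means at distance at most $a$ satisfy the inequality of Definition 1 if $\sigma\ge a\sqrt{2\log(2/\delta)}/\epsilon$. Also, on datasets that differ in $N$ entries, an $(\epsilon,\delta)$-DP algorithm satisfies that inequality with parameters $N\epsilon$ and $\delta(e^{N\epsilon}-1)/(e^\epsilon-1)$.

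**Fact 2** (Gaussian isoperimetry [32] with the co-area inequality [33])**.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\mathcal I=\varphi\circ\Phi^{-1}$. Every Lipschitz function $g\ge0$ satisfies
$$\int\|\nabla g\|\,d\mu\ge\int_0^\infty \mathcal I(\mu\{g>r\})\,dr .$$

We also need $\mathcal I(a)\ge\frac a2\sqrt{\log(1/a)}$ for $a\le1/2$. To see this, write $a=1-\Phi(x)$ with $x\ge0$. The hazard rate $\zeta=\varphi/(1-\Phi)$ is increasing, and $\zeta(x)\ge\max\{x,\sqrt{2/\pi}\}$. Hence $\log(1/a)=\log2+\int_0^x\zeta\le4\zeta(x)^2$, while $\mathcal I(a)=a\zeta(x)$.

**Fact 3.** There are $\lceil e^{d/8}\rceil$ points of $\{\pm1\}^d$ with pairwise Hamming distance at least $d/4$.

This follows by greedy selection. By Hoeffding's inequality, a ball of radius $d/4$ contains at most an $e^{-d/8}$ fraction of the cube.

## IV. Hyperparameter-Free Classification

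Call $\chi:\mathbb R\to\mathbb R$ *hinge-like* if it is convex, has slope $-1$ on $(-\infty,0.9)$, and is constant on $(1.1,\infty)$. The hinge $(1-t)_+$ and the Huber SVM loss of width $0.1$ used in [2] are both hinge-like. The loss $\chi(\operatorname{mar}(\theta;z))$ is then convex and $1$-Lipschitz in $\theta$.

Algorithm 1 follows the AMP template, with the objective written as a sum.

---

**Algorithm 1: AMP for a margin loss**

**Input:** examples $z_1,\dots,z_n$; feature map $\phi$; hinge-like $\chi$; parameters $\Lambda,\sigma_1,\sigma_2$.

1. Draw $b_1\sim\mathcal N(0,\sigma_1^2I)$.
2. Let $J(\theta)=\sum_{i=1}^n\chi(\operatorname{mar}(\theta;z_i))+\frac\Lambda2\|\theta\|^2+\langle b_1,\theta\rangle$.
3. With any solver, find $\theta_{approx}$ such that $J(\theta_{approx})\le\min J+\frac1{2\Lambda}$.
4. Draw $b_2\sim\mathcal N(0,\sigma_2^2I)$ and output $\theta_{out}=\theta_{approx}+b_2$.

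---

Step 3 can be certified by a duality gap, or by a subgradient of norm at most $1$. Computing a subgradient of the loss only requires finding the highest-scoring wrong label.

Let $\nu=\log(2nk)$. The *default setting* is
$$\chi(t)=(1-t)_+,\qquad \sigma_1=0,\qquad \sigma_2=\frac1{\sqrt{8\nu}},\qquad \Lambda=\frac{16\sqrt{\nu\log(2/\delta)}}{\epsilon}.$$

**Theorem 1** (Privacy guarantee)**.** *For $\epsilon\in(0,1]$ and $\delta\in(0,1)$, Algorithm 1 in the default setting is $(\epsilon,\delta)$-DP.*

*Proof.* Let $\theta_{min}$ minimize $J$. Strong convexity gives
$$\|\theta_{approx}-\theta_{min}\|\le1/\Lambda. \tag{1}$$
Suppose $\theta$ minimizes a $\Lambda$-strongly convex function $F$, and $\theta'$ minimizes $F+\ell$, where $\ell$ is convex and $1$-Lipschitz. Adding the two strong convexity inequalities gives $\Lambda\|\theta-\theta'\|^2\le\ell(\theta)-\ell(\theta')$. Therefore
$$\|\theta-\theta'\|\le1/\Lambda. \tag{2}$$
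Apply (1) and (2) twice each. On neighboring datasets, any two possible values of $\theta_{approx}$ are within distance $4/\Lambda$. Since $\sigma_2=(4/\Lambda)\sqrt{2\log(2/\delta)}/\epsilon$, Fact 1 applies to every such pair. Averaging over the solver's randomness completes the proof. □

**Theorem 2** (Utility guarantee)**.** *Let $\chi$ be hinge-like, $\Lambda\ge5$, $\sigma_1\ge0$, and $0\le\sigma_2\le1/\sqrt{8\nu}$. For every feature map, every distribution $P$, and every $u\in\mathbb R^p$,*
$$\mathbb E\operatorname{err}(\theta_{out})\le H(u)+\sqrt{H(u)\Delta_u}+\Delta_u+\frac1{2n},\qquad \Delta_u=\frac{(1.1\Lambda+\sigma_1\sqrt{2\nu})\,\|u\|^2}{n}.$$
*The default setting with $\epsilon\le1$ meets these conditions and has*
$$\Delta_u\le\frac{18\,\|u\|^2\sqrt{\log(2nk)\log(2/\delta)}}{n\epsilon}.$$

The proof is in Appendix A.

**Remark 1.** Take $k=2$, the Huber SVM loss, $\epsilon\le1$ and $\delta=n^{-2}$. In our normalization, the hyperparameter-free settings of [2] have $\Lambda=\Theta(1/\epsilon)$ with $\Lambda\ge5$, $\sigma_1=O(\sqrt{\log n}/\epsilon)$, and $\sigma_2=O(\sqrt{\log n}/n)$. For large $n$, Theorem 2 applies to that algorithm with $\Delta_u=O(\|u\|^2\log n/(n\epsilon))$.

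**Remark 2.** Without privacy, one can take $\Lambda=5$ and no noise. Then $\Delta_u=5.5\|u\|^2/n$, which does not depend on $k$.

## V. Lower Bounds

Our main result shows that the dependence on $k$ in the default setting is unavoidable.

**Theorem 3** (Optimality)**.** *There are absolute constants $\beta,n_0>0$ with the following property. Let $n\ge n_0$, $0<\epsilon\le1$, $0<\delta\le n^{-2}$, $k\ge1/\delta$, $B\ge100$, and $0\le H_0\le1/2$. Suppose that*
$$\Delta:=\frac{B^2\sqrt{\log k\,\log(1/\delta)}}{n\epsilon}\le1 .$$
*Then there is a $k$-class feature map on a finite instance space such that, for every $(\epsilon,\delta)$-DP learner, some distribution $P$ and model $u$ satisfy $\|u\|\le B$, $H(u)\le H_0$, and*
$$\mathbb E\operatorname{err}(h)\ge H_0+\beta\big(\sqrt{H_0\Delta}+\Delta\big).$$

In this range $\log(2nk)\le2\log k$, $\log(2/\delta)\le2\log(1/\delta)$, and $1/n\le\Delta$. So the minimax excess of the error over $H_0$, for a worst-case feature map, is
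$$\Theta\big(\sqrt{H_0\Delta}+\Delta\big).$$
Algorithm 1 attains it without knowing $B$ or $H_0$.

For the next theorem, a distribution is *realizable* by a class if some member of the class has zero error on it.

**Theorem 4** (Online versus private learning)**.** *There is a class $\mathcal H$ of total functions between two countable sets such that:*

1. *A deterministic online learner makes at most two mistakes on every sequence labeled by a member of $\mathcal H$. Hence $\mathcal H$ has multi-class Littlestone dimension [34] at most two.*
2. *Every $(1,n^{-2})$-DP learner that uses $n$ examples has expected error $1-O(n^{-1/2})$ on some realizable distribution.*

*For each $n$, the second statement already holds for a finite subclass, on a finite domain, with $\exp(O(n^2/\log n))$ labels.*

### A. An Isoperimetric Fingerprinting Lemma

The following lemma says that a private algorithm with few noisy observations of a Gaussian vector cannot output a small region that contains the vector. The region may have any shape.

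**Lemma 1.** *Let $V,Z_1,\dots,Z_m\sim\mu$ be independent, and let $\rho>0$ and $k\ge64$. Let $\mathcal M$ be $(\epsilon',\delta')$-DP with finite range, and put*
$$h=\mathcal M(\rho V+Z_1,\dots,\rho V+Z_m).$$
*For each output $o$, let $\psi_o:\mathbb R^d\to[0,1]$ satisfy $\int\psi_o\,d\mu\le1/k$. Suppose that some $t\ge1$ satisfies*
$$e^{\epsilon'-t^2/2}\le\delta'\qquad\text{and}\qquad\rho mt\le\tfrac1{20}\sqrt{\log k}.$$
*Then $\mathbb E\,\psi_h(V)\le3k^{-1/3}+3\delta'\sqrt d$.*

*Proof.* Let $P_o(v)=\Pr[h=o\mid V=v]$ and $\bar P_o=\int P_o\,d\mu$. Discard outputs with $\bar P_o=0$. Differentiating the Gaussian density of the input gives
$$\nabla P_o(v)=\rho\,\mathbb E\Big[\mathbf 1\{h=o\}\sum_{i=1}^mZ_i\;\Big|\;V=v\Big]. \tag{3}$$
In particular, $P_o$ is Lipschitz. Define
$$f_o=P_o/\bar P_o,\qquad w_o=\min\{1,k^{-2/3}f_o\},\qquad g_o=w_of_o,$$
and let
$$A=\mathbb E\,w_h(V)=\sum_o\bar P_o\int g_o\,d\mu .$$
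Since $\psi_o\le w_o+\psi_o\mathbf 1\{f_o<k^{2/3}\}$, we have
$$\mathbb E\,\psi_h(V)\le A+k^{2/3}\sum_o\bar P_o\int\psi_o\,d\mu\le A+k^{-1/3}. \tag{4}$$
We bound $A$ by estimating $\Gamma=\sum_o\bar P_o\int\|\nabla g_o\|\,d\mu$ from both sides.

*Lower bound on $\Gamma$.* The function $g_o$ is Lipschitz, $g_o\le k^{-2/3}f_o^2$, and $\int f_o\,d\mu=1$. For $r\ge k^{-1/3}$, Markov's inequality gives
$$\mu\{g_o>r\}\le\mu\{f_o>k^{1/6}\}\le k^{-1/6}\le\tfrac12 .$$
Fact 2 and the bound on $\mathcal I$ now give
$$\int\|\nabla g_o\|\,d\mu\ge\frac{\sqrt{\log k}}5\int_{k^{-1/3}}^\infty\mu\{g_o>r\}\,dr\ge\frac{\sqrt{\log k}}5\Big(\int g_o\,d\mu-k^{-1/3}\Big).$$
Averaging over $o$,
$$\Gamma\ge\tfrac15\sqrt{\log k}\,\big(A-k^{-1/3}\big). \tag{5}$$

*Upper bound on $\Gamma$.* Let $\xi_o(v)$ be the unit vector in the direction of $\nabla f_o(v)$, or a fixed unit vector where this gradient vanishes. Put $T_i=\langle\xi_h(V),Z_i\rangle$. Almost everywhere, $\|\nabla g_o\|\le2w_o\|\nabla f_o\|$. By (3) and $0\le w_o\le1$,
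$$\Gamma\le2\rho\sum_i\mathbb E[w_h(V)T_i]\le2\rho\sum_i\big(tA+\mathbb E(T_i-t)_+\big). \tag{6}$$

Let $h'$ be the output when $Z_i$ is replaced in the input by an independent copy. Then $(h',V)$ is independent of $Z_i$, so $\langle\xi_{h'}(V),Z_i\rangle$ is standard normal. Conditioned on all the Gaussian vectors, the two inputs are neighbors, and $\{o:\langle\xi_o(V),Z_i\rangle>t\}$ is a fixed event. Privacy therefore gives
$$\Pr[T_i>t]\le e^{\epsilon'-t^2/2}+\delta'\le2\delta'.$$
Since $T_i\le\|Z_i\|$,
$$(T_i-t)_+\le\sqrt d\,\mathbf 1\{T_i>t\}+\big(\|Z_i\|-\sqrt d-t\big)_+ .$$
By Gaussian concentration, the last term has mean at most $\int_t^\infty e^{-r^2/2}dr\le e^{-t^2/2}\le\delta'$. Thus $\mathbb E(T_i-t)_+\le3\delta'\sqrt d$. Substituting into (6),
$$\Gamma\le2\rho mt\,\big(A+3\delta'\sqrt d\big)\le\tfrac1{10}\sqrt{\log k}\,\big(A+3\delta'\sqrt d\big).$$
Together with (5), this gives $A\le2k^{-1/3}+3\delta'\sqrt d$. The lemma follows from (4). □

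### B. The Hard Distribution

Fix codewords $s_1,\dots,s_k\in\{\pm1\}^d$, a correlation $\gamma\in(0,1)$, a mass $q\in(0,1]$, and an example $z_*$. Put
$$\lambda=\log\frac1\delta,\qquad\rho=\frac{\gamma^2}{\sqrt{1-\gamma^2}},\qquad m=\Big\lfloor\frac1{30\rho}\sqrt{\frac{\log k}{\lambda}}\Big\rfloor,\qquad\beta_0=\frac{e^{-21}}{1200}.$$
Draw $W,Z_0,\dots,Z_m\sim\mu$ and uniform labels $y_0,\dots,y_m\in[k]$, all independently. Define
$$V_i=\gamma W+\sqrt{1-\gamma^2}\,Z_i,\qquad x_i=s_{y_i}\odot\operatorname{sgn}(V_i).$$
Each instance is thus the codeword of its label, masked by a noisy copy of the secret $w=\operatorname{sgn}(W)$. For fixed $i$, the coordinates of $w\odot\operatorname{sgn}(V_i)$ are independent. Each equals $-1$ with probability $\arccos(\gamma)/\pi$, and so has mean $\frac2\pi\arcsin\gamma\ge0.63\gamma$.

The *list* consists of $(x_i,y_i)$ for $1\le i\le m$. The pair $(x_0,y_0)$ is used only in the analysis. The distribution $P$ gives mass $q/m$ to each list entry and mass $1-q$ to $z_*$.

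**Lemma 2.** *Suppose that $\epsilon\le1$, $\delta\le1/2$, $k\ge\max\{64,1/\delta\}$, $m\ge1$, and*
$$nq\rho\le\beta_0\sqrt{\lambda\log k}\,/\epsilon. \tag{7}$$
*Let $h$ be the output of an $(\epsilon,\delta)$-DP learner on $n$ examples from $P$. Then, for each $1\le i\le m$,*
$$\Pr[h(x_i)=y_i]\le\kappa:=3\delta^{17/60}+4\delta^{9/10}\sqrt d/\epsilon,$$
*where the probability includes the choice of the list.*

*Proof.* Restrict $h$ to the cube, so that it has finitely many possible values.

*Step 1: $h$ is private with respect to the list.* Let $\epsilon'=\lambda/20$ and $G=\epsilon'/\epsilon$. Generate the sample by drawing positions in the list, independently of its contents. The number $N$ of copies of a given entry is binomial.

Since $m\ge1$, we have $m\ge\sqrt{\log k/\lambda}/(60\rho)$. So (7) gives $\mathbb EN=nq/m\le e^{-21}G$. By the Chernoff bound,
$$\Pr[N>G]\le(e\,\mathbb EN/G)^G\le e^{-20G}\le\delta .$$
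When $N\le G$, apply the second part of Fact 1. The total additive term is at most $\delta(e^{\epsilon'}-1)/\epsilon+\delta\le\delta e^{\epsilon'}/\epsilon$. Hence the map from the list to $h$ is $(\epsilon',\delta')$-DP with $\delta'=\delta^{19/20}/\epsilon$.

*Step 2: $h$ fails on the fresh example.* Write $W=\gamma V_0+\sqrt{1-\gamma^2}\,W'$. Then $V_0,W',Z_1,\dots,Z_m$ are independent standard Gaussian vectors, and for $i\ge1$,
$$V_i=\sqrt{1-\gamma^2}\,\big(\rho V_0+Z_i+\gamma W'\big).$$
Condition on $W'$ and $y_1,\dots,y_m$. Entry $i$ of the list is now a fixed function of $\rho V_0+Z_i$, so we are in the setting of Lemma 1. Take
$$\psi_h(v)=\frac1k\sum_{c=1}^k\mathbf 1\{h(s_c\odot\operatorname{sgn}v)=c\}.$$
Under $\mu$, each $s_c\odot\operatorname{sgn}v$ is uniform on the cube. The sets $h^{-1}(c)$ are disjoint, so $\int\psi_h\,d\mu\le1/k$.

The choice $t=\sqrt{2\lambda}\ge1$ satisfies $e^{\epsilon'-t^2/2}=\delta^{19/20}\le\delta'$ and $\rho mt\le\frac{\sqrt2}{30}\sqrt{\log k}\le\frac1{20}\sqrt{\log k}$. Lemma 1 gives
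$$\Pr[h(x_0)=y_0]=\mathbb E\,\psi_h(V_0)\le3k^{-1/3}+3\delta'\sqrt d .$$

*Step 3: $h$ fails on the list.* Replace entry $i$ by $(x_0,y_0)$. By Step 1 and the exchangeability of the $m+1$ pairs,
$$\Pr[h(x_i)=y_i]\le e^{\epsilon'}\Pr[h(x_0)=y_0]+\delta'.$$
Since $e^{\epsilon'}=\delta^{-1/20}$ and $k^{-1/3}\le\delta^{1/3}$, the right side is at most $\kappa$. □

### C. Proof of Theorem 3

**Parameters.** Let $\beta_1=\beta_0/260$ and $\Delta_0=\beta_1\Delta$. Let $\eta>0$ solve $\eta^2=\Delta_0(H_0+\eta)$. Then
$$\max\{\Delta_0,\sqrt{H_0\Delta_0}\}\le\eta\le\tfrac12,$$
where the upper bound uses $\Delta_0\le1/4$ and $H_0\le1/2$. Set
$$q=H_0+\eta,\qquad\tau=\frac\eta q,\qquad\gamma=\frac{16\tau}B,\qquad d=\Big\lceil\frac{1500\log k}{\gamma^2}\Big\rceil .$$
Thus $q\tau^2=\Delta_0$ and $\gamma\le0.16$. It follows that $\rho\le260\tau^2/B^2\le1/30$, so $m\ge1$. Also $nq\rho\le260n\Delta_0/B^2$, which is (7).

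Since $\tau^2\ge\Delta_0$, we have
$$\tau\ge\sqrt{\beta_1/n}\qquad\text{and}\qquad\frac{\sqrt{\log k}}{\epsilon\gamma^2}\le\frac n{\beta_1}. \tag{8}$$
The second inequality gives $m\le n/\beta_1\le k$ for large $n$. It also gives
$$\frac{\sqrt d}\epsilon\le\frac{40\sqrt{\log k}}{\epsilon\gamma}\le\frac{40\gamma n}{\beta_1}\le\frac{7\tau n}{\beta_1}.$$
Using $\delta\le n^{-2}$ and the first inequality in (8), we get
$$\kappa+\frac1k\le3n^{-17/30}+\frac{28\,\tau\,n^{-4/5}}{\beta_1}+n^{-2}\le\frac\tau2 \tag{9}$$
for all $n$ above an absolute constant $n_0$.

**The feature map.** Choose $s_1,\dots,s_k$ by Fact 3, and let $\mathcal X=\{\pm1\}^d\cup\{*\}$. For $x$ in the cube, set
$$\phi(x,c)=\Big(0,\ \frac{s_c\odot x}{2\sqrt d}\Big)\in\mathbb R^{1+d}.$$
Set $\phi(*,1)=(1,0)$ and $\phi(*,c)=0$ for $c\ne1$, and let $z_*=(*,1)$. This map is normalized and does not depend on the learner.

**The comparator.** Let $u=\big(1,\ Bw/(2\sqrt d)\big)$. Then $\|u\|\le B$ and $\operatorname{mar}(u;z_*)=1$.

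Fix a list entry $i$ and condition on $y_i$. For $c\ne y_i$, let $S$ be the set of coordinates where $s_c$ and $s_{y_i}$ differ, so $|S|\ge d/4$. Then
$$\langle u,\phi(x_i,y_i)-\phi(x_i,c)\rangle=\frac B{2d}\sum_{j\in S}w_j\operatorname{sgn}(V_{ij}).$$
By Hoeffding's inequality, the sum is below $|S|\gamma/2$ with probability at most
$$e^{-|S|(0.13\gamma)^2/2}\le e^{-d\gamma^2/500}\le k^{-3}.$$
There are at most $mk\le k^2$ pairs $(i,c)$. So with probability at least $1-1/k$, every list entry has margin at least $B\gamma/16=\tau$. On this event,
$$H(u)\le q(1-\tau)=H_0 .$$

**The learner's error.** By Lemma 2 and (9), there is an outcome of $W$ and the list in this event for which the expected fraction of misclassified entries is at least $1-\kappa-1/k\ge1-\tau/2$. For the corresponding $P$,
$$\mathbb E\operatorname{err}(h)\ge q\Big(1-\frac\tau2\Big)=H_0+\frac\eta2\ge H_0+\frac{\beta_1}4\big(\sqrt{H_0\Delta}+\Delta\big).\qquad\square$$

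### D. Proof of Theorem 4

**The class.** For each $d$, fix a code $s_1,\dots,s_{k_d}$ from Fact 3, with $k_d=\lceil e^{d/8}\rceil$. The domain is the disjoint union of the cubes $\{\pm1\}^d$. The labels are the positive integers, together with a special label $[w]$ for each point $w$ of the domain.

For $w\in\{\pm1\}^d$, let $h_w(x)=c$ if $x\in\{\pm1\}^d$ and $x\odot w$ is within Hamming distance $d/20$ of $s_c$. There is at most one such $c$. In all other cases, let $h_w(x)=[w]$. The class $\mathcal H$ consists of all these functions.

**Online learning.** A special label identifies the target, after which the learner makes no mistakes. Suppose instead that the first example is $(x,c)$ with $c$ an integer. This reveals $d$, and $\hat w=x\odot s_c$ is within distance $d/20$ of $w$.

On each later $x'$ in the same cube, the learner predicts the index of the codeword nearest to $x'\odot\hat w$. Elsewhere it predicts arbitrarily. If the true label is an integer $c'$, then $x'\odot\hat w$ is within distance $d/10<d/8$ of $s_{c'}$, so the prediction is correct. Any mistake after the first round therefore reveals $[w]$. There are at most two mistakes in total.

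**Private learning.** We may assume that $n$ is large. Apply Lemma 2 with
$$\epsilon=1,\quad\delta=n^{-2},\quad q=1,\quad\gamma=\cos\frac\pi{40},\quad d=\Big\lceil\Big(\frac{26}{\beta_0}\Big)^2\frac{n^2}{\log n}\Big\rceil,\quad k=k_d .$$
Predictions outside $[k]$ may be replaced by $1$, which cannot reduce accuracy on the list.

Here $1\le\rho\le13$ and $\sqrt{\lambda\log k}\ge13n/\beta_0$, so (7) holds. For large $n$, we also have $k\ge\max\{64,n^2\}$ and $1\le m\le\sqrt d$. Since $\sqrt d=O(n)$, we get $\kappa=O(n^{-1/2})$.

The distance from $x_i\odot w$ to $s_{y_i}$ is binomial with parameters $d$ and $1/40$. By Hoeffding's inequality, it exceeds $d/20$ with probability at most $e^{-d/800}$. Hence $P$ is realized by $h_w$ except with probability $me^{-d/800}$.

Some realizable $P$ therefore has expected error at least $1-\kappa-me^{-d/800}=1-O(n^{-1/2})$. The argument uses only the functions $h_w$ with $w\in\{\pm1\}^d$, restricted to that cube. They take at most $k_d+2^d=\exp(O(n^2/\log n))$ values. □

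### E. One Weight Vector per Class

Theorem 3 uses shared weights and many classes. For the model evaluated in [2], a simpler argument gives the following bound, proved in Appendix A.

**Proposition 1.** *Let $n\ge4$, $k\ge2$, $0<\epsilon\le1$, $0<\delta\le n^{-2}$ and $B\ge3$. Let $\phi(x,c)=x\otimes e_c/\sqrt2$, with $x$ in the unit ball of dimension at least $B^2/2$. For every $(\epsilon,\delta)$-DP learner, some $P$ and $u$ satisfy $\|u\|\le B$, $H(u)=0$, and*
$$\mathbb E\operatorname{err}(h)=\Omega\Big(\min\Big\{1,\ \frac{B^2\log\min\{k,1/\delta\}}{n\epsilon}\Big\}\Big).$$
*Suppose the learner only post-processes $k$ independently trained one-vs-all models, each $(\epsilon/k,\delta/k)$-DP. Then the bound holds with $kB^2$ in place of $B^2$.*

### F. Discussion

**Adapting to the margin costs only a constant factor.** In the range of Theorem 3, a learner that is told the comparator's norm and hinge loss cannot improve the order of the worst-case excess error. The default setting needs only $n$, $k$, $\epsilon$ and $\delta$.

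**Most of the cost of one-vs-all training is avoidable.** Take $\delta=n^{-2}$, $k\le n^2$, and data separated with margin $1$ by a model of norm $B$. Algorithm 1 has error $O(B^2\log n/(n\epsilon))$. Dividing the budget evenly has worst-case error $\Omega(\min\{1,kB^2\log k/(n\epsilon)\})$, whichever binary learner is used.

**Some gaps remain.** For separable data and $\delta=n^{-2}$, our bounds match up to constants when $k\ge n^{\Omega(1)}$, within the stated ranges of the other parameters. For smaller $k$ they differ by a factor $O(\log n)$. We show that the term $\sqrt{H_0\Delta}$ is necessary only for $k\ge1/\delta$, and the lower-bound constants are far from optimized. The upper bound holds in expectation, is relative to the hinge loss, and does not cover training with the logistic loss. We have not run experiments.

## VI. Conclusion

A multi-class SVM with fixed regularization and Gaussian noise competes with the hinge loss of every linear model. With many classes, its guarantee is minimax optimal up to constants in the range of Theorem 3, including a factor $\sqrt{\log k}$ that is absent without privacy. The same obstruction shows that online learnability does not imply private learnability when the label set is unbounded.

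## Appendix

### A. Omitted Proofs

The proof of Theorem 2 rests on a deterministic count of the training examples with small margin.

**Lemma A.1** (Small-margin examples)**.** *Let $\theta$ minimize the objective $J$ of Algorithm 1, for any dataset and any $b_1$. Let $M$ be the maximum of $0$ and all the numbers $\langle b_1,\phi(x_i,y_i)-\phi(x_i,c)\rangle$ with $c\ne y_i$. For $u\in\mathbb R^p$, put*
$$R=(1.1\Lambda+M)\|u\|^2,\qquad\hat H=\sum_i(1-\operatorname{mar}(u;z_i))_+ .$$
*Then at most $\hat H+\sqrt{\hat HR}+R$ examples satisfy $\operatorname{mar}(\theta;z_i)<0.9$.*

*Proof.* The condition $0\in\partial J(\theta)$ and the subdifferential chain rule give
$$\Lambda\theta+b_1=v:=\sum_i\alpha_ia_i .$$
Here $-\alpha_i\in\partial\chi(\operatorname{mar}(\theta;z_i))$, and $a_i$ is a convex combination of the vectors $\phi(x_i,y_i)-\phi(x_i,c)$ that attain the margin of $\theta$. In particular,
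$$\langle\theta,a_i\rangle=\operatorname{mar}(\theta;z_i),\qquad\langle u,a_i\rangle\ge\operatorname{mar}(u;z_i),\qquad\langle b_1,a_i\rangle\le M .$$
Since $\chi$ is hinge-like, $\alpha_i\in[0,1]$. Moreover, $\alpha_i=1$ when the margin is below $0.9$, and $\alpha_i=0$ when it is above $1.1$. So it suffices to bound $Q=\sum_i\alpha_i$.

We have
$$\|v\|^2=\sum_i\alpha_i\langle\Lambda\theta+b_1,a_i\rangle\le(1.1\Lambda+M)\,Q .$$
Next, $1\le(1-\operatorname{mar}(u;z_i))_++\langle u,a_i\rangle$ for each $i$. Multiplying by $\alpha_i$ and summing gives
$$Q\le\hat H+\langle u,v\rangle\le\hat H+\sqrt{RQ}.$$
This implies $\sqrt Q\le\sqrt{\hat H}+\sqrt R$. Substituting that bound into the right side proves the lemma. □

*Proof of Theorem 2.* Draw a test example $z_{n+1}\sim P$. Let $\theta^+$ minimize the objective on all $n+1$ examples, with the same $b_1$. Inequalities (1) and (2) hold for every setting of the parameters, so $\|\theta^+-\theta_{approx}\|\le2/\Lambda\le0.4$. The margin is superadditive and $1$-Lipschitz in the model. Hence
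$$\operatorname{mar}(\theta_{out};z_{n+1})\ge\operatorname{mar}(\theta^+;z_{n+1})-0.4+\operatorname{mar}(b_2;z_{n+1}).$$
A Gaussian tail bound and a union bound over the labels give
$$\Pr[\operatorname{mar}(b_2;z_{n+1})\le-\tfrac12]\le ke^{-\nu}=\frac1{2n}.$$
Outside this event, a mistake on $z_{n+1}$ implies $\operatorname{mar}(\theta^+;z_{n+1})<0.9$.

The minimizer $\theta^+$ is a symmetric function of the $n+1$ examples. By exchangeability, Lemma A.1, and the Cauchy–Schwarz inequality,
$$\Pr[\operatorname{mar}(\theta^+;z_{n+1})<0.9]\le\frac{\mathbb E\hat H+\sqrt{\mathbb E\hat H\cdot\mathbb ER}+\mathbb ER}{n+1}.$$
Here $\mathbb E\hat H=(n+1)H(u)$. Given the examples, $M$ is a maximum of at most $2nk$ centered Gaussians of variance at most $\sigma_1^2$. Thus $\mathbb EM\le\sigma_1\sqrt{2\nu}$ and $\mathbb ER\le n\Delta_u$, which proves the bound. The statement about the default setting follows by substitution. □

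*Proof of Proposition 1.* Let
$$m=\lfloor B^2/2\rfloor-1\ge\frac{B^2}4,\qquad\omega=\frac1k+\sqrt\delta\le\frac34,\qquad g=\min\Big\{\frac nm,\ \frac{\log(1/\omega)}{4\epsilon}\Big\}.$$
Take orthonormal instances $x_0,\dots,x_m$. Let $y_0=1$, and let $y_1,\dots,y_m$ be independent uniform labels. The distribution $P$ gives mass $g/n$ to each $(x_i,y_i)$ with $i\ge1$, and the remaining mass to $(x_0,y_0)$. The model $u=\sqrt2\sum_{i=0}^mx_i\otimes e_{y_i}$ has norm at most $B$ and zero hinge loss.

Fix $i\ge1$. Condition on the instances in the sample, and let $N$ count the copies of $x_i$. Resetting their labels to $1$ makes the dataset independent of $y_i$. By Fact 1 and $n\delta\le\sqrt\delta$, the conditional probability that $h(x_i)=y_i$ is at most
$$e^{N\epsilon}(1/k+N\delta)\le e^{N\epsilon}\omega .$$
Since $N$ is binomial with mean $g$, we have $\mathbb Ee^{N\epsilon}\le e^{2g\epsilon}\le\omega^{-1/2}$. Therefore $\Pr[h(x_i)=y_i]\le\sqrt\omega\le\sqrt{3/4}$.

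For some choice of the labels, the expected error is thus $\Omega(mg/n)$. The first claim follows because $\log(1/\omega)=\Omega(\log\min\{k,1/\delta\})$.

This argument uses privacy only under changes of a label. Changing one label affects the inputs of only two one-vs-all learners. Their joint output therefore satisfies the required inequality with parameters $(2\epsilon/k,\delta)$. Replacing $\epsilon$ by $2\epsilon/k$ proves the second claim. □
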